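# Replica Fourier Transform of the Spin Correlation Matrix: Replicon Spectrum and Density of States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We apply the Replica Fourier Transform to the $N\times N$ spin correlation matrix of an Ising mixed $p$-spin glass in zero field. The ultrametric tree is fixed by a hierarchical Gaussian source of arbitrarily small strength. For every finite mixture and every temperature we prove, along subsequences and at almost all momenta, that the transformed matrices converge jointly in the sense of free probability to explicit operators. The normalized trace of the product of two of them converges to the inverse of the corresponding Replicon eigenvalue. The method also applies to the zero-field Sherrington–Kirkpatrick model with no source. At every positive temperature below the critical one, the eigenvalue distribution of the matrix $\langle\sigma_i\sigma_j\rangle$ converges in law to an explicit measure, which is not self-averaging. Its mass above $\lambda$ is asymptotic to $c_\beta\lambda^{-3/2}\sum_\gamma P_\gamma^{3/2}$, where the $P_\gamma$ are the Poisson–Dirichlet weights of the pure states.

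## 1. Introduction

Much of the Parisi solution of mean-field spin glasses [1] has by now been proved. The free energy is known [2,3]. For the zero-field Sherrington–Kirkpatrick (SK) model, so are the shape of the order parameter [4] and the ultrametric law of the overlaps [5]. Less is known about the fluctuations around this solution. In replica theory they are governed by a Hessian, which the Replica Fourier Transform (RFT) brings to block diagonal form [6,7]. Crisanti and De Dominicis [8] gave a systematic account of the transform. For a spherical model with covariance function $\xi$ and any number of symmetry breaking steps, they found the Replicon eigenvalues

$$\Lambda(r;k,l)=\frac1{Q_{\hat k}\,Q_{\hat l}}-\xi''(Q_r),\tag{1}$$

where $Q_{\hat k}$ is the RFT of the overlap.

These eigenvalues belong to a matrix that exists only through the limit of zero replicas, so it is not evident what they measure in a system of $N$ spins. Our starting point is that the inverse of (1) has the form of the trace of a product of two resolvents of correlated Wigner matrices. This suggests that each $Q_{\hat k}$ is the trace of an actual random matrix, and that the Replicon sector describes the joint law of these matrices.

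We prove this for Ising spins in zero field, with a source that fixes the tree. The matrix is the RFT of $\sigma_i^a\sigma_j^b$. Theorem 1 gives the joint limit of these matrices over the tree, along subsequences and at almost all momenta. It identifies the traces of their pairwise products with $1/\Lambda(r;k,l)$. There is no assumption on the temperature or on the type of symmetry breaking. Theorem 2 concerns the unperturbed zero-field SK model below its critical temperature. It gives the limiting density of states of the full Gibbs correlation matrix, along all $N$. This matrix is a mixture of noncommuting contributions from infinitely many states, so its spectrum depends on their joint law. The limit turns out to be random.

The idea that the susceptibility of one state inverts the Hessian of the TAP free energy [9] is old. Bray and Moore [10] and Plefka [11] studied the edge of the spectrum of this Hessian, and the constant $c_\beta$ below agrees with the one-state calculation of Ref. [10]. The proofs of the inverse-Hessian formula that we know in the literature concern the SK model at high temperature [12–15]. At low temperature, TAP equations and TAP free energies for ancestor states were obtained in Refs. [16,17], and the spectrum of the corresponding Hessian is analysed in Ref. [18]. The eigenvalues of order $N$ of $\langle\sigma_i\sigma_j\rangle$ were studied numerically in Ref. [19]. They do not contribute to the density of states.

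Several of our tools are borrowed. Hierarchical sources come from Refs. [20,21]. We take the $N$-dimensional Parisi diffusion, its martingale identities, and the log-concavity of the disorder given a sample from Aronow and Lopatto [22]; see also Ref. [23]. A special case of this diffusion is Eldan's stochastic localization [24]. The net argument of Appendix A follows Subag [25]. The step that yields the matrix identity is to differentiate approximate cavity equations along the diffusion, by comparing quadratic variations.

Sections 2 and 3 define the tree and the transform and state Theorem 1. Section 4 derives the cavity equations and Section 5 solves the resulting eigenvalue problem. Section 6 treats the SK model. Three derivations are left to the Appendices.

## 2. The Replica Space

### 2.1 The model and the source

Let $\xi(x)=\sum_{p\ge2}\beta_p^2x^p$ be a polynomial, and let

$$H(m)=\sum_p\frac{\beta_p}{N^{(p-1)/2}}\sum_{i_1,\dots,i_p}g_{i_1\dots i_p}m_{i_1}\cdots m_{i_p},\qquad m\in\mathbb R^N,\tag{2}$$

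with independent standard Gaussian couplings $g$. The Gibbs measure on $\{-1,1\}^N$ is $e^{H(\sigma)}/Z$, and $R_{ab}=\sigma^a\cdot\sigma^b/N$. There is a constant $K$ such that, with probability tending to one [26, Prop. 2.12],

$$\|\nabla^jH(m)\|_{\rm op}\le KN^{1-j/2}\qquad\text{for all }|m|\le\sqrt N,\quad 0\le j\le3 .\tag{3}$$

We write $\operatorname{tr}=N^{-1}\operatorname{Tr}$ and $\|A\|_p=(\operatorname{tr}|A|^p)^{1/p}$. For vectors, $|\cdot|$ is the unnormalized Euclidean norm. Constants $C$ do not depend on $N$.

The Parisi block sizes are replaced by a *profile*. This is a nondecreasing Lipschitz function $\alpha:[0,T]\to[0,1]$ that is positive on $(0,T]$ and equal to $1$ near $T$. We use only *graded* profiles, for which $\alpha(0)=0$, and the *flat* profile $\alpha\equiv1$. We regard $d\alpha$ as a probability measure on $[0,T]$, equal to $\delta_0$ in the flat case. Let $F$ solve

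$$\partial_tF+\tfrac12\big(\Delta F+\alpha(t)|\nabla F|^2\big)=0,\qquad F(T,y)=\log\sum_\sigma e^{H(\sigma)+y\cdot\sigma}.\tag{4}$$

For a step function $\alpha$ the solution is an iterated Cole–Hopf transform, and the general case is a limit of these. Thus $F$ is smooth in $y$, with bounded derivatives at fixed $N$, and is jointly convex in $(g,y)$. Moreover $|\partial_iF|\le1$, $|\nabla_gF|^2\le N\xi(1)$, and $\log Z\le F(0,0)\le\log Z+NT/2$. So $T$ measures the strength of the source. It is fixed as $N\to\infty$, but may be as small as we wish.

A branch of the tree is a path of the diffusion

$$dY_t=\alpha(t)M_t\,dt+dB_t,\quad Y_0=0,\qquad M_t=\nabla F(t,Y_t),\quad \chi_t=\nabla^2F(t,Y_t).\tag{5}$$

At its end we sample $\sigma$ from the Gibbs measure in the field $Y_T$. Let $\mathcal F_t$ be generated by $g$ and the path up to time $t$. Itô's formula gives $dM=\chi\,dB$, so $M_t=\mathbb E[\sigma|\mathcal F_t]$ and

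$$q_N(t):=\frac{\mathbb E|M_t|^2}N,\qquad q_N'(t)=\mathbb E\operatorname{tr}\chi_t^2,\qquad \int_0^T\mathbb E\operatorname{tr}\chi_t^2\,dt\le1 .\tag{6}$$

A *tree* consists of finitely many such paths with the same $g$. They share the Brownian motion until they branch and use independent ones afterwards. Replica $a$ is observed at a time $k_a$, its *momentum*, and we write $M^a,\chi^a$ for the values at that time. The length of the common part of two observed paths is $r_{ab}\le\min(k_a,k_b)$, with $r_{aa}=k_a$. We call the $r_{ab}$ the times of the tree.

### 2.2 The one-site problem

By Helly's theorem, $q_N$ converges pointwise along a subsequence to a nondecreasing function $q$. Put $\tau_\infty=T+\xi'(1)$ and

$$\tau(t)=t+\xi'(q(t)),\qquad \hat q(k)=1-\alpha(k)q(k)-\int_{(k,T]}q\,d\alpha,\qquad\kappa(k)=\xi''(q(k))\,\hat q(k).\tag{7}$$

Let $\bar\alpha:[0,\tau_\infty]\to[0,1]$ be the continuous nondecreasing function with $\bar\alpha(0)=\alpha(0)$ and $\bar\alpha\circ\tau=\alpha$. The scalar Parisi equation and diffusion are

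$$\begin{gathered}\partial_\theta\Phi+\tfrac12(\Phi''+\bar\alpha\,\Phi'^2)=0,\qquad \Phi(\tau_\infty,x)=\log2\cosh x,\\ dX_\theta=\bar\alpha(\theta)\,\Phi'(\theta,X_\theta)\,d\theta+dB_\theta,\qquad X_0=0.\end{gathered}\tag{8}$$

We use the following standard facts [3,20]. The $x$-derivatives of $\Phi$ are bounded, and $0<\Phi''\le1$. Changing $\bar\alpha$ changes $\Phi$ by at most half the $L^1$ norm of the change. The function $\Gamma(\theta)=E\,\Phi'(\theta,X_\theta)^2$ is $C^1$, with $\Gamma'(\theta)=E\,\Phi''(\theta,X_\theta)^2$.

## 3. Replica Fourier Transform of the Correlation Matrix

The RFT of a function $A_r$ of the branching level is $A_{\hat k}=\sum_{r\ge k}p_r(A_r-A_{r-1})$, where the $p_r$ are the block sizes [8]. Its continuum form for the overlap is the function $\hat q$ of Eq. (7).

If two replicas branch at time $r$, then $\mathbb E[\sigma^a(\sigma^b)^{\sf T}|\mathcal F_r]=M_rM_r^{\sf T}$. By Eqs. (4) and (5), both $\chi_t+\int_0^t\alpha\chi^2$ and $M_tM_t^{\sf T}-\int_0^t\chi^2$ are martingales. Hence

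$$\chi_k=\mathbb E\Big[\sigma\sigma^{\sf T}-\alpha(k)M_kM_k^{\sf T}-\int_{(k,T]}M_rM_r^{\sf T}\,d\alpha(r)\ \Big|\ \mathcal F_k\Big].\tag{9}$$

In other words, $\chi_k$ is the RFT of the spin correlation matrix at momentum $k$. The same martingales show that $V_k=\operatorname{Cov}(\sigma|\mathcal F_k)$ satisfies

$$\alpha(k)V_k\preceq\chi_k\preceq V_k .\tag{10}$$

We write $D_k$ for the diagonal part of $\chi_k$, and $W_k=\nabla^2H(M_k)$.

We now describe the limit. Given a tree, let $X^a$ be copies of the diffusion (8) such that $X^a$ and $X^b$ branch at time $\tau(r_{ab})$. Put $d_a=\Phi''(\tau(k_a),X^a_{\tau(k_a)})$. Regard the $d_a$ as commuting elements of a von Neumann algebra with tracial state $\varphi$, and let $(\mathsf s_a)$ be a centred semicircular family, free from them. The covariance of this family and the limiting operators are

$$\varphi(\mathsf s_a\mathsf s_b)=\xi''(q(r_{ab})),\qquad \mathsf A_a=d_a^{-1}+\kappa(k_a)-\mathsf s_a,\qquad\mathsf x_a=\mathsf A_a^{-1}.\tag{11}$$

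The Replicon eigenvalue is

$$\Lambda(r_{ab};k_a,k_b)=\frac1{E[d_ad_b]}-\xi''(q(r_{ab})).\tag{12}$$

This is the Ising form of Eq. (1). For spherical spins the one-site free energy is quadratic, and $d_a$ is the constant $Q_{\hat k}$.

**Theorem 1.** *Let $\xi$ be a polynomial as above and $\alpha$ a graded profile. Every sequence of sizes has a subsequence along which $q_N\to q$ and the following holds. There is a set $\mathcal T\subset(0,T)$ of full measure such that, for every $k\in\mathcal T$ and every tree with times in $\mathcal T$:*

*(i) The saddle point equation $q(k)=\Gamma(\tau(k))$ holds, and in probability*

$$\big\|\chi_k-D_k-D_k\big(W_k-\kappa(k)\big)\chi_k\big\|_1\to0 .\tag{13}$$

*(ii) The operators $\mathsf A_a$ are positive and injective, and $\varphi(\mathsf x_a)=Ed_a=\hat q(k_a)$. For all replicas $a_1,\dots,a_p$ and all $f_1,\dots,f_p\in C_0(\mathbb R)$, in probability*

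$$\operatorname{tr}\big[f_1(\chi^{a_1})\cdots f_p(\chi^{a_p})\big]\to\varphi\big(f_1(\mathsf x_{a_1})\cdots f_p(\mathsf x_{a_p})\big).\tag{14}$$

*(iii) The eigenvalues (12) are strictly positive, $\Lambda(k;k,k)=1/q'(k)$, and in $L^1$*

$$\operatorname{tr}(\chi^a\chi^b)\to\frac1{\Lambda(r_{ab};k_a,k_b)} .\tag{15}$$

By Eq. (9), the mean of the left side of (15) is $N$ times the double RFT of $\mathbb E[R_{ab}R_{cd}]$, taken in the branching times of $c$ from $a$ and of $d$ from $b$. It is therefore the Replicon component of the overlap covariance, in the sense of Ref. [8].

For a weak source and most sizes, the saddle point is close to the Parisi solution. Let $\mathcal P$ be the Parisi functional of $\xi$, which is weakly continuous and has a unique minimizer [3]. Let $\mu_N$ be the image of $d\alpha$ under $q_N$. We show in Appendix B that, for a graded profile,

$$\limsup_{N\to\infty}\frac1N\sum_{N'\le N}\big[\mathcal P(\mu_{N'})-\min\mathcal P\big]\le\frac T2 .\tag{16}$$

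## 4. The Cavity Equations

In this Section the profile is graded or flat. For scalar or vector processes, $Z\approx Z'$ means that $|Z_t-Z'_t|\to0$ in the measure $dt\otimes\mathbb P$. Along a subsequence this gives convergence in probability at almost every $t$. We pass to such subsequences, and remove null sets from $\mathcal T$, countably many times without further comment.

### 4.1 Self-averaging

**Lemma 1.** *At every continuity point $t\in(0,T)$ of $q$, we have $|M_t|^2/N\to q(t)$ in probability.*

*Proof.* By Eq. (4), $dF(t,Y_t)=M\cdot dY-\frac\alpha2|M|^2dt$. So the Girsanov density of $Y$ is $\exp\int\alpha\,dF$. After an integration by parts, the density of $(g,Y,\sigma)$ with respect to the Gaussian, Wiener and counting measures is

$$\exp\Big(H(\sigma)+Y_T\cdot\sigma-\int F(t,Y_t)\,d\alpha(t)\Big).\tag{17}$$

For fixed $\sigma$ this is log-concave in $(g,Y)$. Replace the integral by Riemann sums, apply the Brascamp–Lieb inequality [27], and pass to the limit. The Lipschitz bounds on $F$ give $\operatorname{Var}(F(t,Y_t)\,|\,\sigma)\le CN$. The conditional mean does not depend on $\sigma$, by the gauge symmetry that flips $\sigma_i$, $Y_i$ and the corresponding couplings. Hence $\operatorname{Var}F(t,Y_t)\le CN$.

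Since $F(t,Y_t)-F(0,0)=\int_0^t M\cdot dB+\frac12\int_0^t\alpha|M|^2$, the $\alpha$-weighted average of $|M|^2/N$ over $[t,t+\delta]$ has variance $O(1/N)$. Because $|M|^2$ is a submartingale, it follows that $|M_t|^2/N\le q(t+\delta)+o(1)$ in probability, for every small $\delta>0$. Its mean tends to $q(t)$, and the claim follows. (QED)

With the flat profile, $\sigma$ has the unperturbed Gibbs law given $g$. The same argument then shows that $H(\sigma)/N$ has variance $O(1/N)$ under the averaged Gibbs measure.

### 4.2 The cavity free energy

Fix $n$, let $I=\{1,\dots,n\}$, and let $\rho$ be $\sigma$ with its coordinates in $I$ set to zero. Then

$$H(\sigma)=H(\rho)+\sum_{i\in I}\sigma_iz_i(\rho)+H_I(\sigma),\qquad z_i(\rho)=\partial_iH(\rho).$$

The fields $H(\rho)$, $z_i$ and $H_I$ are independent. Each $z_i$ has covariance $\xi'(\rho\cdot\rho'/N)$, and $H_I$ has variance $O(1/N)$.

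Let $F',M',\chi',V'$ refer to the system of $N-n$ spins with Hamiltonian $H(\rho)$, with vectors and matrices padded by zeros. Let $\mathbb P'$ be the law under which $dY=\alpha M'dt+dB'$ for a Brownian motion $B'$, and $\rho$ is sampled from this cavity system. Under $\mathbb P'$, the fields $z_i$, $H_I$ and the coordinates $Y_i$, $i\in I$, are independent of the cavity system.

Put $\psi_t=(F-F')(t,Y_t)$. Subtracting the two equations (4) gives

$$d\psi=(M-M')\cdot dB'-\tfrac12\alpha|M-M'|^2dt .\tag{18}$$

Thus, for $c>0$, the process $e^{c\psi}$ is a $\mathbb P'$-supermartingale while $c\le\alpha$ and a submartingale while $c\ge\alpha$. For $t<t'$ we obtain

$$\frac{\log\mathbb E'[e^{\alpha(t)\psi_{t'}}|\mathcal F_t]}{\alpha(t)}\le\psi_t\le\frac{\log\mathbb E'[e^{\alpha(t')\psi_{t'}}|\mathcal F_t]}{\alpha(t')},\tag{19}$$

where the left side means $\mathbb E'[\psi_{t'}|\mathcal F_t]$ if $\alpha(t)=0$. The terminal value is

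$$e^{\psi_T}=\mathbb E'\Big[\sum_{(\sigma_i)_{i\in I}}\exp\Big(\sum_{i\in I}\sigma_i\big(Y_{i,T}+z_i(\rho)\big)+H_I\Big)\Big|\mathcal F_T\Big].\tag{20}$$

We claim that for every real $c$

$$\sup_t\mathbb E'e^{c\psi_t}\le C_c,\qquad\mathbb E'\int_0^T|M-M'|^2dt\le C .\tag{21}$$

The first bound follows from Eqs. (19) and (20) by Jensen's inequality. The second follows because the drift of $e^{2\psi}+e^{-\psi}$ is at least $\frac12|M-M'|^2$.

By Girsanov's theorem,

$$\frac{d\mathbb P}{d\mathbb P'}\Big|_{\mathcal F_t}=\exp\int_0^t\alpha\,d\psi=\exp\Big(\alpha(t)\psi_t-\int_{[0,t]}\psi\,d\alpha\Big).\tag{22}$$

This density and its inverse have bounded moments. So, for functions of $(g,Y)$, tightness and convergence in probability mean the same under $\mathbb P$ and $\mathbb P'$.

Combine Lemma 1 and Eq. (21) with Eqs. (6), (9) and (10) for the cavity system. We may then choose $\mathcal T$ so that, for every $n\ge0$ and $t\in\mathcal T$, in probability

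$$|M'_t|^2/N\to q(t),\qquad\|V'_t\|_{\rm op}/N\to0,\qquad\operatorname{tr}\chi'_t\to\hat q(t).\tag{23}$$

Define the cavity fields $\zeta_{i,t}=Y_{i,t}+z_i(M'_t)$ for $i\in I$.

**Lemma 2.** *For $t\in\mathcal T$, we have $\psi_t-\sum_{i\in I}\Phi(\tau(t),\zeta_{i,t})\to0$ in probability.*

*Proof.* Let $t<t'$ be in $\mathcal T$. Given $\mathcal F_t$, the increment $M'_{t'}-M'_t$ is centred under $\mathbb P'$ and has covariance at most $V'_t$. By Eq. (23), its scalar products with $M'_t$ and with the magnetizations of independent continuations are $o(N)$.

Given the cavity system, the $\zeta$'s are Gaussian, with covariances determined by these scalar products. So on any tree, under $\mathbb P'$, their values at times $t\in\mathcal T$ converge jointly in law to those of $n$ independent branching Brownian motions at the times $\tau(t)$. We may include an extra time $\infty$, with $\zeta_{i,\infty}=Y_{i,T}+z_i(\rho)$ and $\tau(\infty)=\tau_\infty$.

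Let $f$ be continuous with at most exponential growth, and let $S_\theta$ be the heat semigroup on $\mathbb R^n$. Then

$$\mathbb E'[f(\zeta_{t'})|\mathcal F_t]-(S_{\tau(t')-\tau(t)}f)(\zeta_t)\to0\quad\text{in }L^2 .\tag{24}$$

Indeed, the mean square of the left side is an expectation over two continuations that branch at $t$, and it vanishes for Brownian motion.

Choose $t=t_0<\dots<t_p$ in $\mathcal T$ with $\alpha(t_p)=1$ and $\alpha(t_{j+1})-\alpha(t_j)\le\delta$. At $t_p$ the claim follows from Eqs. (19), (20) and (24), since omitting $H_I$ changes (20) by $o(1)$ in $L^2$. Now go backwards, applying Eqs. (19) and (24) on each interval. The bound (21) supplies uniform integrability.

Up to $o(1)$ in probability, this places $\psi_t$ between the two expressions obtained by replacing $\bar\alpha$ on $[\tau(t_j),\tau(t_{j+1})]$ by $\alpha(t_j)$ and by $\alpha(t_{j+1})$. Both are within $n\delta\tau_\infty/2$ of $\sum_i\Phi(\tau(t),\zeta_{i,t})$. (QED)

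### 4.3 Differentiating the cavity equation

Consider a sequence of continuous semimartingales $dZ=\nabla Z\cdot dB'+dA$. We call it *tame* if

$$|Z_0|+\int_0^T|\nabla Z|^2dt+\int_0^T|dA|$$

is tight. Since $dB'=dB+\alpha(M-M')dt$, Eq. (21) shows that tameness may equally be checked with $B$ under $\mathbb P$.

**Lemma 3.** *If $Z$ is tame and $Z\approx0$, then $\nabla Z\approx0$.*

*Proof.* Let $f(x)=\sqrt{\epsilon^2+x^2}$. Then $|f'|\le1$ and $f''\ge(3\epsilon)^{-1}\mathbf 1_{|x|\le\epsilon}$. By Itô's formula,

$$\frac1{6\epsilon}\int_0^T\mathbf 1_{|Z|\le\epsilon}|\nabla Z|^2dt\le|Z_T-Z_0|+\int_0^T|dA|+\Big|\int_0^Tf'(Z)\nabla Z\cdot dB'\Big|.$$

The right side is tight uniformly in $N$ and $\epsilon$. Let $N\to\infty$ and then $\epsilon\to0$. (QED)

The process $\psi$ is tame by Eq. (21), and $M_i$ is tame because it is a bounded $\mathbb P$-martingale. We need two more processes.

The first is $\zeta_i$. Put $u_i=\nabla^2H(M')e_i$, so that $\nabla\zeta_i=e_i+\chi'u_i$. Under $\mathbb P'$, given the cavity system, $\nabla^jz_i(M')$ is a centred Gaussian tensor whose covariance operator has norm at most $CN^{-j}$. Therefore $|\chi'u_i|^2$ and the absolute value of the drift $\frac12\operatorname{Tr}(\nabla^2z_i\,\chi'^2)$ have conditional means at most $C\operatorname{tr}\chi'^2$. By Eq. (6), $\zeta_i$ is tame.

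The second is $\ell_i=Y_i+\partial_iH(M)$, for which $\nabla\ell_i=e_i+\chi We_i$. Work under $\mathbb P$ on the event (3). Averaged over all $N$ sites, $|\chi We_i|^2$ is at most $K^2\operatorname{tr}\chi^2$, the absolute drift of $\partial_iH(M)$ is at most $K\operatorname{tr}\chi^2$, and $|\ell_{i,0}|$ is at most $K$. By symmetry between sites and Eq. (6), $\ell_i$ is tame.

Finally, put $\tau_N(t)=t+\xi'(q_N(t))$ and $\kappa_N(t)=\xi''(q_N(t))\,\mathbb E\operatorname{tr}\chi_t$. These functions are continuous, have uniformly bounded variation, and tend to $\tau$ and $\kappa$. So $\Phi_i=\Phi(\tau_N,\zeta_i)$ and $\Phi'_i=\Phi'(\tau_N,\zeta_i)$ are tame.

*Proof of Eq. (13), for graded and flat profiles.* We use Lemma 3 three times. Applied to Lemma 2, it gives

$$M-M'\approx\sum_{i\in I}\Phi_i'\,(e_i+\chi'u_i).\tag{25}$$

The $i$-th coordinate of this relation is $M_i\approx\Phi'_i$. Applying Lemma 3 to it, we get

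$$\chi e_i\approx\Phi_i''\,\nabla\zeta_i,\qquad\text{and in particular}\qquad\chi_{ii}\approx\Phi''_i .\tag{26}$$

Next, Taylor's formula with Eqs. (3) and (21) gives $\ell_i\approx\zeta_i+u_i\cdot(M-M')$, where $|u_i|\le K$. The coordinates of $u_i$ in $I$ have variance $O(1/N)$. Outside $I$, the vectors $u_i$ are conditionally independent and Gaussian, with covariance

$$\frac{\xi''(|M'|^2/N)}N\,\mathbf 1+\frac{\xi'''(|M'|^2/N)}{N^2}\,M'M'^{\sf T}.$$

By Eqs. (10) and (23), a mean and variance calculation gives $u_i\cdot\chi'u_j\approx\kappa\,\delta_{ij}$. Inserting (25), we obtain the TAP relation

$$\ell_i-\kappa_NM_i\approx\zeta_i .\tag{27}$$

A third use of Lemma 3 gives $\nabla\zeta_i\approx e_i+\chi(W-\kappa)e_i$. Together with Eq. (26), this says that the $i$-th row of the matrix in (13) tends to zero in measure.

On the event (3), the length of this row is bounded in $L^2(dt\otimes\mathbb P)$, by symmetry between sites and Eq. (6). On that event it therefore tends to zero in $L^1$. The norm $\|\cdot\|_1$ of a matrix is at most the average length of its rows, so Eq. (13) follows. (QED)

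### 4.4 Several replicas

**Lemma 4.** *Let the profile be graded, and take a tree with times in $\mathcal T$. In probability, $M^a\cdot M^b/N\to q(r_{ab})$, and the empirical distribution of the vectors $(\chi^a_{ii})_a$, $i\le N$, tends to the law of $(d_a)_a$. Moreover $q=\Gamma\circ\tau$ on $\mathcal T$.*

*Proof.* The first claim follows from Eq. (23) with $n=0$, as in Lemma 2.

The density of the tree under $\mathbb P$ with respect to $\mathbb P'$ is the product over its edges of $\exp\int\alpha\,d\psi$. Integrate by parts on each edge. The root does not contribute, since $\alpha(0)=0$, and $d\alpha$ is carried by $\mathcal T$. By Lemma 2 and Eq. (21), we may replace $\psi$ by $\sum_i\Phi(\tau,\zeta_i)$ and then $\zeta$ by its Brownian limit. Convergence of finite-dimensional distributions suffices here, because the $d\alpha$-integrals are approximated in $L^2$, uniformly in $N$, by averages over independently sampled times.

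The limiting density is $\prod_{i\in I}\exp\int\bar\alpha\,d\Phi(\theta,B_{i,\theta})$, with the integral running over all edges. This is the Girsanov density of $n$ independent copies of the branching diffusion (8). By Eq. (26), the vectors $(\chi^a_{ii})_a$, $i\in I$, thus converge in law to independent copies of $(d_a)_a$. The case $n=2$ and symmetry between sites give the second claim. The last one follows from $q_N=\mathbb EM_1^2$ and $M_1\approx\Phi_1'$. (QED)

## 5. The Eigenvalue Problem

### 5.1 Freeness

The vectors $M^a$ and the matrices $D^a$ depend on the disorder, so we need asymptotic freeness in a uniform form. For every noncommutative polynomial $P$, in probability

$$\sup\Big|\operatorname{tr}P\big((\nabla^2H(m^a),D^a)_a\big)-\varphi\big(P((\mathsf s_a,D^a)_a)\big)\Big|\to0 .\tag{28}$$

The supremum runs over all $m^a\in[-1,1]^N$ and all diagonal $D^a$ with entries in $[0,1]$. The semicircular family has covariance $\xi''(m^a\cdot m^b/N)$ and is free from the $D^a$. The derivation is in Appendix A.

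**Lemma 5.** *Let the profile be graded or flat, and let $k_1,\dots,k_j\in\mathcal T$. Assume that $\xi''(M^a\cdot M^b/N)$ tends in probability to a constant $c_{ab}$. Assume also that the empirical distribution of $(\chi^a_{ii})_a$ tends in law to a possibly random probability measure on $(0,1]^j$ with nonrandom one-dimensional marginals. Define $\mathsf A_a$ as in (11), with this measure as the law of $(d_a)$ and with covariance $c_{ab}$.*

*Then $\mathsf A_a$ is positive and injective, and $\varphi(\mathsf x_a)\le Ed_a=\hat q(k_a)$. Moreover Eq. (14) holds in law, jointly for any finite family of products.*

*Proof.* Drop the label $a$, work on the event (3), and put $A=D^{-1}+\kappa-W$. The matrix in (13) is $\mathcal E=D(A\chi-1)$. For nonreal $z$,

$$(1-zA)^{-1}A-(\chi-z)^{-1}=(1-zA)^{-1}(A-\kappa+W)\,\mathcal E\,(\chi-z)^{-1}.\tag{29}$$

The factors on either side of $\mathcal E$ are bounded in operator norm. Resolvents span a dense subspace of $C_0(\mathbb R)$. Hence $\|f(\chi)-\tilde f(A)\|_1\to0$ for every $f\in C_0(\mathbb R)$, where $\tilde f(x)=f(1/x)$ and $\tilde f(0)=0$.

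If $\bar A$ is built from another diagonal matrix $\bar D$, then

$$(A-z)^{-1}-(\bar A-z)^{-1}=\big[(A-z)^{-1}D^{-1}\big](D-\bar D)\big[\bar D^{-1}(\bar A-z)^{-1}\big],\tag{30}$$

and again both brackets are bounded. So replacing $D$ by $\max(D,\delta)$ changes $\tilde f(A)$ in operator norm by an amount that vanishes with $\delta$, uniformly in $N$. After this replacement, $\tilde f(A)$ is a uniform limit of polynomials in $(D,W)$. The same polynomials in $(d,\mathsf s)$ approximate $\tilde f(\mathsf A)$. Equation (28) now gives (14), with $\tilde f(\mathsf A)$ in place of $f(\mathsf x)$.

The spectral distribution of $\chi$ lives on $[0,\infty)$. Its mean $\operatorname{tr}\chi=\operatorname{tr}D$ tends both to $Ed$ and, by Eq. (23), to $\hat q(k)$. Its vague limit is therefore a probability measure on $[0,\infty)$ with mean at most $Ed$. This proves the remaining claims. (QED)

### 5.2 Two resolvents

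**Lemma 6.** *Let $0<d_a\le1$ be commuting variables, free from a centred semicircular family of covariance $c_{ab}$. Suppose that $\mathsf A_a=d_a^{-1}+c_{aa}Ed_a-\mathsf s_a$ is positive and injective, that $\varphi(\mathsf x_a)\le Ed_a$, and that $c_{aa}Ed_a^2\le1$. Then*

$$\varphi(\mathsf x_a)=Ed_a,\qquad\varphi(\mathsf x_a\mathsf x_b)=\Big(\frac1{E[d_ad_b]}-c_{ab}\Big)^{-1}\in(0,\infty],\tag{31}$$

*where $\varphi(\mathsf x_a\mathsf x_b)$ means $\|\mathsf x_a^{1/2}\mathsf x_b^{1/2}\|_2^2$.*

*Proof.* For $\epsilon>0$ put

$$G_a=(\mathsf A_a+\epsilon)^{-1},\qquad\omega_a=\epsilon+c_{aa}\big(Ed_a-\varphi(G_a)\big)\ge\epsilon,\qquad h_a=\frac{d_a}{1+\omega_ad_a}.$$

Then $G_a=h_a+h_a(\mathsf s_a-c_{aa}\varphi(G_a))G_a$. Let $v$ be a bounded function of the $d$'s. Semicircular integration by parts [28] gives

$$\begin{aligned}\varphi(\mathsf s_aG_av)&=c_{aa}\,\varphi(G_a)\varphi(G_av),\\ \varphi(\mathsf s_aG_aG_bv)&=c_{aa}\,\varphi(G_a)\varphi(G_aG_bv)+c_{ab}\,\varphi(G_aG_b)\varphi(G_bv).\end{aligned}$$

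These identities hold for large $\epsilon$ by the Neumann series, and then for all $\epsilon>0$ by analyticity. The first yields $\varphi(G_av)=E[h_av]$. The second then yields

$$\varphi(G_aG_b)=E[h_ah_b]\big(1+c_{ab}\,\varphi(G_aG_b)\big).$$

Taking $v=1$ in the first relation also gives

$$\omega_a=\epsilon+c_{aa}\,\omega_a\,E\frac{d_a^2}{1+\omega_ad_a}.\tag{32}$$

As $\epsilon\downarrow0$, the number $\omega_a$ decreases. By Eq. (32), a positive limit would contradict $c_{aa}Ed_a^2\le1$. So $h_a\uparrow d_a$, and (31) follows by monotone convergence. (QED)

### 5.3 The Replicon sector

From now on $f_L(x)=\max(0,\min(x,2L-x))$.

*Proof of Theorem 1.* Part (i) was proved in Section 4. We may assume that $q$ is differentiable at every $k\in\mathcal T$. Differentiating $q=\Gamma\circ\tau$ gives $q'=Ed^2\,(1+\xi''(q)q')$, that is,

$$q'(k)\,\Lambda(k;k,k)=1.$$

In particular $\xi''(q(k))Ed^2<1$. Lemmas 4, 5 and 6 now give part (ii), together with $\varphi(\mathsf x_a\mathsf x_b)=1/\Lambda(r_{ab};k_a,k_b)$. By the Cauchy–Schwarz inequality this is at most $\sqrt{q'(k_a)q'(k_b)}$, so $\Lambda>0$.

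It remains to show that large eigenvalues do not contribute to (15). By part (ii) and Fatou's lemma,

$$\liminf_N q'_N(k)=\liminf_N\mathbb E\operatorname{tr}\chi_k^2\ge\varphi(\mathsf x^2)=q'(k).$$

So $\min(q'_N,q')\to q'$ in $L^1[0,T]$. Since $q_N\to q$ pointwise, the measures $(q_N'-q')_+dt$ converge weakly to the singular part of $dq$. There are closed sets of nearly full Lebesgue measure that this singular part does not charge. On each of them the integral of $(q_N'-q')_+$ tends to zero. Hence $q'_N\to q'$ in measure, and we may assume convergence at every $k\in\mathcal T$.

On $[0,\infty)$ the function $x^2-(x-f_L(x))^2$ has compact support. Therefore

$$\mathbb E\|\chi_k-f_L(\chi_k)\|_2^2\to\varphi\big((\mathsf x-f_L(\mathsf x))^2\big),$$

and the right side vanishes as $L\to\infty$. Equation (15) follows from (14) applied to $f_L(\chi^a)f_L(\chi^b)$ and the Cauchy–Schwarz inequality. (QED)

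## 6. Density of States in the Sherrington–Kirkpatrick Model

Let $\xi(x)=\beta^2x^2/2$ with $\beta>1$, and let $\mu$ be the Parisi measure. In this Section $\Phi$, $X$ and $\Gamma$ are defined by Eq. (8) with $\bar\alpha(\theta)=\mu([0,\theta/\beta^2])$. We use three known results.

**(P1)** The support of $\mu$ is $[0,q_*]$ with $0<q_*<1$, and $0<\mu(\{q_*\})<1$ [4, Thm. 1.1]. Put $\theta_*=\beta^2q_*$. The optimality condition $\Gamma(\theta)=\theta/\beta^2$ holds on $[0,\theta_*]$, and hence

$$E\cosh^{-2}X_{\theta_*}=1-q_*,\qquad\beta^2E\cosh^{-4}X_{\theta_*}=1 .\tag{33}$$

For $\theta\in[\theta_*,\beta^2]$, the density of $X_\theta$ is $\cosh x$ times an even log-concave function [4, Prop. 4.1].

**(P2)** The overlaps of independent Gibbs samples converge in law to $(\varsigma_a\varsigma_bU_{ab})_{a\ne b}$. Here $U$ is the overlap array of the Ruelle cascade of $\mu$, and the $\varsigma_a$ are independent fair signs [5, Thm. 1.2].

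**(P3)** The cascade has the following invariance properties [16,29,30]. Reweighting it by $e^y$, where $y$ is a Gaussian field with covariance $cU^2$, preserves the law of $U$. So does reweighting it by $\prod_{i\le n}\cosh z_i$, where the $z_i$ are independent Gaussian fields with covariance $\beta^2U$. In the second case, given $U$, the values of $z_1,\dots,z_n$ at the samples are independent copies of $(X^a_{\theta_*})_a$, where $X^a$ and $X^b$ branch at time $\beta^2U_{ab}$.

The relation $U_{ab}=q_*$ divides the samples into classes, the pure states. Their frequencies $P_\gamma$ have the Poisson–Dirichlet law of parameter $\mu([0,q_*))$. Given $U$, let $X^\gamma$ be the diffusion of class $\gamma$. Let $\mathsf s$ be a standard semicircular element, free from all these diffusions, and define

$$\mathsf x_\gamma=\Big(\cosh^2X^\gamma_{\theta_*}+\beta^2(1-q_*)-\beta\,\mathsf s\Big)^{-1},\qquad\mathsf c=\sum_\gamma P_\gamma\,\mathsf x_\gamma .\tag{34}$$

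The trace $\varphi$ averages over the diffusions at fixed $U$. The spectral distribution $\nu$ of $\mathsf c$ is thus a function of the cascade.

**Theorem 2.** *Consider the zero-field SK model with $\beta>1$ and no source. The operators $\mathsf x_\gamma$ are positive, and the series (34) converges in $L^1(\varphi)$. As $N\to\infty$, the empirical eigenvalue distribution of $C_N=(\langle\sigma_i\sigma_j\rangle)_{i,j\le N}$ converges in law, in the weak topology, to $\nu$. Almost surely $\nu$ has mean $1-q_*$, and*

$$\lim_{\lambda\to\infty}\lambda^{3/2}\,\nu\big((\lambda,\infty)\big)=c_\beta\sum_\gamma P_\gamma^{3/2},\qquad c_\beta=\frac2{3\pi\beta^3\sqrt{E\cosh^{-6}X_{\theta_*}}} .\tag{35}$$

*In particular $\nu$ is not deterministic, and its second moment is infinite.*

We use the flat profile and work along a subsequence as in Section 4. The limit will not depend on the subsequence. Since $\sigma$ now has the Gibbs law and $\chi_t=V_t$, we have the exact decomposition

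$$C_N=\mathbb E[\chi_t|g]+\mathbb E[M_tM_t^{\sf T}|g].\tag{36}$$

Fix $t\in\mathcal T$, and let $(M^a,\chi^a)$ be copies of $(M_t,\chi_t)$ that are independent given $g$.

### 6.1 The local fields

We first check that (P2) holds for the cavity system. Let $\bar H$ and $\tilde H$ be independent SK Hamiltonians on $N-n$ spins, and put $\eta=1-n/N$. The cavity Hamiltonian has the law of

$$\bar H-\frac nN\bar H+\sqrt{\eta(1-\eta)}\,\tilde H .$$

The second term is bounded on the event (3). By the remark after Lemma 1, it is asymptotically constant under the Gibbs measure of $\bar H$. The third term is an independent Gaussian field with limiting covariance $n\beta^2R^2/2$.

Expectations under such Gaussian reweightings are continuous in the law of the overlap array, as one sees by approximating the normalizing constant by an average over extra replicas [30]. So (P2) and (P3) show that the cavity overlaps also converge to $(\varsigma_a\varsigma_bU_{ab})$.

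By Eq. (23), under $\mathbb P'$ the array $M'^a\cdot M'^b/N$ then tends to $\varsigma_a\varsigma_bU_{ab}$ off the diagonal and to $q(t)$ on it. In particular $q(t)\ge q_*$. In the limit, $\varsigma_a\zeta^a_{i,t}$ is the cascade field $z_i$ at sample $a$, plus an independent Gaussian variable of variance $\tau(t)-\theta_*$.

By Eq. (22) and Lemma 2, passing from $\mathbb P'$ to $\mathbb P$ asymptotically reweights each replica by $\prod_{i\in I}\cosh\zeta^a_{i,t}$, normalized given $g$. Averaging this weight over the independent Gaussian variables gives the reweighting of (P3). The reweighted Gaussian variables perform the transition of $X$ from $\theta_*$ to $\tau(t)$.

Since $M_i\approx\tanh\zeta_i$, the vectors $(\chi^a_{ii})_a$, $i\in I$, converge in law to copies of $(\cosh^{-2}X^a_{\tau(t)})_a$ that are independent given $U$. This holds for every $n$, and the sites are exchangeable. Hence the empirical distribution of these vectors converges in law to their conditional law given $U$. So Lemma 5 applies, with $c_{ab}=\beta^2$. We denote its limiting operators by $\mathsf x_a(t)$. We also obtain $q(t)=\Gamma(\tau(t))$.

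### 6.2 The limit $t\to0$

For $\theta_*<\theta<\beta^2$, Itô's formula and (P1) give

$$\Gamma''(\theta)=\int\big(4\cosh^{-3}x-6\cosh^{-5}x\big)\,v_\theta(x)\,dx,$$

where $v_\theta$ is positive and decreasing in $|x|$. The bracket changes sign once in $|x|$, from negative to positive, and its integral is $2\pi-9\pi/4<0$. Hence $\Gamma''<0$. By Eq. (33), the only solution of $x=\Gamma(\beta^2x)$ in $[q_*,1]$ is then $x=q_*$. Since $q(0+)$ is such a solution,

$$q(0+)=q_* .\tag{37}$$

Concavity also gives $\beta^2\Gamma'(\tau(t))\le1$ for small $t$. So Lemma 6 yields $\varphi(\mathsf x_a(t))=1-q(t)$.

Let $\gamma$ be the class of $a$, and let $t\to0$ in $\mathcal T$. By Eqs. (30) and (37), the resolvents of $\mathsf x_a(t)^{-1}$ converge in $L^2(\varphi)$ to those of the operator inverted in (34). By Fatou's lemma that operator is positive and injective, and $\varphi(\mathsf x_\gamma)\le1-q_*$. Equality holds by Lemma 6 and Eq. (33). This proves that the series (34) converges and that $\nu$ has mean $1-q_*$.

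Now $f_L(\mathsf x_a(t))\to f_L(\mathsf x_\gamma)$ in $L^2(\varphi)$ for every $L$, and the traces of the untruncated operators converge too. Therefore

$$\lim_{t\to0}\|\mathsf x_a(t)-\mathsf x_\gamma\|_1=0 .\tag{38}$$

### 6.3 The correlation matrix

*Proof of Theorem 2.* We metrize weak convergence by test functions whose Lipschitz constant and total variation are at most one. The distance between the spectral distributions of two self-adjoint operators is then at most the norm $\|\cdot\|_1$ of their difference. For matrices it is also at most $N^{-1}$ times the rank of the difference.

Let $S$ be the second term of (36), and let $\Pi$ be the projection orthogonal to $M^1,\dots,M^j$. Then $S-\Pi S\Pi$ has rank at most $2j$. With $M^0$ a further copy,

$$\mathbb E\|\Pi S\Pi\|_1=\frac{\mathbb E|\Pi M^0|^2}N\le\mathbb E\min_{1\le a\le j,\ \pm}\frac{|M^0\pm M^a|^2}N\ \longrightarrow\ 2\Big(q(t)-\mathbb E\max_{1\le a\le j}U_{0a}\Big).$$

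As $j\to\infty$ this tends to $2(q(t)-q_*)$, which vanishes with $t$ by Eq. (37).

For the first term of (36), conditional independence gives

$$\limsup_{N}\ \mathbb E\Big\|\mathbb E[\chi_t|g]-\frac1j\sum_{a\le j}f_L(\chi^a)\Big\|_1\le\varphi\big(\mathsf x_1(t)-f_L(\mathsf x_1(t))\big)+\frac L{\sqrt j}.$$

By Lemma 5, the spectral distribution of $j^{-1}\sum_af_L(\chi^a)$ converges in law to that of $j^{-1}\sum_af_L(\mathsf x_a(t))$.

Now let $j\to\infty$, then $L\to\infty$, then $t\to0$. The frequencies of the classes tend to the $P_\gamma$ in $\ell^1$. Together with Eq. (38), this shows that the last operator tends to $\mathsf c$ in $L^1(\varphi)$. All the errors above vanish in the same order of limits, which proves the convergence.

Equation (35) is derived in Appendix C. Its right side is not constant, because the largest Poisson–Dirichlet weight takes values arbitrarily close to $0$ and to $1$. (QED)

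## 7. Conclusion

The RFT of the spin correlation matrix is a family of random matrices indexed by the vertices of the tree. With a graded source, its subsequential limits are explicit at almost all momenta, and the Replicon propagators are their second mixed moments. For the zero-field SK model with $\beta>1$, the same construction gives the density of states of the Gibbs correlation matrix. The weights of the pure states appear in the amplitude of its tail.

Three questions remain open here. We have not treated the Longitudinal-Anomalous sector. We have not shown that the limit $q$ in Theorem 1 is unique, and Eq. (16) ties it to the Parisi solution only for weak sources and most sizes. Finally, Lemma 1 uses gauge symmetry, so a uniform external field is not covered.

## Appendix A. Derivation of Eq. (28)

Fix the data $m^a,D^a$, $a\le j$. On the orthogonal complement of the $m^a$, the Hessians $W^a=\nabla^2H(m^a)$ are jointly Gaussian GOE matrices with covariance $\xi''(m^a\cdot m^b/N)$. This follows by differentiating the covariance $N\xi(m\cdot m'/N)$. Such matrices are linear combinations of independent GOE matrices, and corrections of bounded rank and norm do not affect normalized traces in the limit.

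Voiculescu's theorem [28, Thm. 5.4.5] therefore shows that the difference in (28) tends to zero in probability along every deterministic sequence of data. To apply it, pass to subsequences on which the covariances and the joint law of the $D^a$ converge.

Truncate the eigenvalues of each $W^a$ to $[-K,K]$. This changes nothing on the event (3), and it is a contraction in the Frobenius norm. The map $g\mapsto W^a$ is $CN^{-1/2}$-Lipschitz into the Frobenius norm. So the truncated $\operatorname{tr}P$ is a bounded $C/N$-Lipschitz function of $g$. Its mean is within $o(1)$ of the free value, uniformly in the data. It deviates from its mean by more than $\epsilon$ with probability at most $2e^{-c\epsilon^2N^2}$.

The data have a $\delta$-net in the sup norm with at most $(C/\delta)^{2jN}$ points. On the event (3), moving to the nearest point of the net changes both terms of (28) by at most $C\delta$. A union bound over the net completes the proof. (QED)

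## Appendix B. Derivation of Eq. (16)

We follow the scheme of Aizenman, Sims and Starr [31]. Let $a_N$ be the difference between the values of $\mathbb EF(0,0)$ for $N$ and for $N-1$ spins. Work along a subsequence as in Section 4, with $n=1$, and let $\mu_q$ be the image of $d\alpha$ under $q$.

By Eqs. (18) and (21), $\mathbb E\psi_0=\mathbb E'\psi_t+O(\alpha(t))$. Similarly $\Phi(0,0)=E\,\Phi(\tau(t),B_{\tau(t)})+O(\alpha(t))$. Applying Lemma 2 and letting $t\to0$, we get $\mathbb E\psi_0\to\Phi(0,0)$.

The Hamiltonian (2) on $N-1$ spins has the law of $H(\rho)+y(\rho)$. Here $y$ is an independent Gaussian polynomial with covariance $\vartheta(R)+O(1/N)$, where $\vartheta(x)=x\xi'(x)-\xi(x)$. Let $\tilde\psi$ be the difference between its function $F$ and $F'$, evaluated along the cavity path.

Equations (18), (19) and (21) hold for $\tilde\psi$, with terminal value $e^{\tilde\psi_T}=\mathbb E'[e^{y(\rho)}|\mathcal F_T]$. Repeat the proof of Lemma 2 with $y(M'_t)$ in place of $\zeta_t$, with $\vartheta(q(t))$ in place of $\tau(t)$, and with $x$ in place of $\log2\cosh x$. The Gaussian integrals are now explicit and give

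$$\tilde\psi_t-y(M'_t)\to\frac12\int_{q(t)}^1\mu_q([0,x])\,d\vartheta(x).$$

Letting $t\to0$ as before, we conclude that

$$a_N=\mathbb E\psi_0-\mathbb E\tilde\psi_0\ \longrightarrow\ \Phi(0,0)-\frac12\int_0^1\mu_q([0,x])\,x\,\xi''(x)\,dx .$$

The function $\bar\alpha$ is the distribution function of $t+\xi'(q(t))$ under $d\alpha$. If we replace it by the distribution function of $\xi'(q(t))$, the right side becomes $\mathcal P(\mu_q)+T/2$. The two distribution functions are at $L^1$ distance at most $T$, so the replacement changes $\Phi(0,0)$ by at most $T/2$. Thus the limit of $a_N$ is at least $\mathcal P(\mu_q)$.

Every sequence has such a subsequence, so $\liminf\,(a_N-\mathcal P(\mu_N))\ge0$. On the other hand, the Parisi formula [2] and the bound $F(0,0)\le\log Z+NT/2$ give $N^{-1}\sum_{N'\le N}a_{N'}\le\min\mathcal P+T/2+o(1)$. (QED)

## Appendix C. Derivation of Eq. (35)

*One state.* Let $\varrho$ be the spectral distribution of $\mathsf x_\gamma^{-1}$, which is the same for all $\gamma$, and put $d=\cosh^{-2}X_{\theta_*}$. Since $\beta^2Ed^2=1$, Eq. (32) becomes $\epsilon=\beta^2\omega^2E[d^3/(1+\omega d)]$. So as $\epsilon\downarrow0$,

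$$\int\frac{x^{-1}\varrho(dx)}{x+\epsilon}=\frac{\omega-\epsilon}{\beta^2\epsilon}\sim\frac{\epsilon^{-1/2}}{\beta^3\sqrt{Ed^3}} .$$

Karamata's Tauberian theorem for the Stieltjes transform [32, §1.7] gives $\int_0^xy^{-1}\varrho(dy)\sim3c_\beta\,x^{1/2}$ as $x\downarrow0$. Hence $\varrho([0,x])\sim c_\beta\,x^{3/2}$.

Write $\mathcal N(A,\lambda)$ for the trace of the spectral projection of $A$ on $(\lambda,\infty)$. We have shown that $\mathcal N(\mathsf x_\gamma,\lambda)\sim c_\beta\lambda^{-3/2}$. Below we use Weyl's inequality $\mathcal N(A+B,\lambda+\lambda')\le\mathcal N(A,\lambda)+\mathcal N(B,\lambda')$, which holds for self-adjoint measurable operators [33].

*Finitely many states.* The sum $\sum_{\gamma\le J}P_\gamma\mathsf x_\gamma$ has the same spectral distribution on $(0,\infty)$ as the $J\times J$ operator matrix with entries $\sqrt{P_\gamma P_{\gamma'}}\,\mathsf x_\gamma^{1/2}\mathsf x_{\gamma'}^{1/2}$, taken with the trace $\operatorname{Tr}\otimes\varphi$.

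For $\gamma\ne\gamma'$ the diffusions branch strictly before $\theta_*$. So $\beta^2E[d_\gamma d_{\gamma'}]<\beta^2Ed^2=1$, and Lemma 6 gives $\varphi(\mathsf x_\gamma\mathsf x_{\gamma'})<\infty$. The off-diagonal part $O$ of the operator matrix is thus square integrable, and $\mathcal N(\pm O,\delta\lambda)$ is at most a constant times $\lambda^{-2}$ for each $\delta>0$. By Weyl's inequality only the diagonal contributes at leading order:

$$\mathcal N\Big(\sum_{\gamma\le J}P_\gamma\mathsf x_\gamma,\lambda\Big)\sim c_\beta\,\lambda^{-3/2}\sum_{\gamma\le J}P_\gamma^{3/2}.$$

*The remaining states.* Let $p_J=\sum_{\gamma>J}P_\gamma$ and $\mathsf y=p_J^{-1}\sum_{\gamma>J}P_\gamma\mathsf x_\gamma$. The map $A\mapsto\varphi((A-\lambda)_+)$ is convex and continuous on $L^1(\varphi)$, so

$$\lambda\,\mathcal N(\mathsf y,2\lambda)\le\varphi\big((\mathsf y-\lambda)_+\big)\le\varphi\big((\mathsf x_1-\lambda)_+\big)\le C\lambda^{-1/2}.$$

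Hence $\mathcal N(p_J\mathsf y,\delta\lambda)\le C(p_J/\delta)^{3/2}\lambda^{-3/2}$. Use $\mathsf y\ge0$ for the lower bound and Weyl's inequality for the upper bound. Letting $\lambda\to\infty$, then $J\to\infty$, then $\delta\to0$ gives Eq. (35). (QED)
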